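\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathbf{Pr}}

\title{\textbf{Short-Horizon Convergence of the Sequential Dual Method Using a Single Fixed Point Map}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Wang, Wu and Yu treat nonlinear optimal control problems with a box-constrained scalar control and a separable convex cost by quasilinearization, and solve each subproblem through its Fenchel dual. Their convergence theorem concerns a free terminal state, smooth data and a curvature condition on the control cost. It states that on a sufficiently short horizon the iterates, if bounded, converge uniformly to a solution of the first-order optimality conditions. We give a simpler proof. The optimality conditions of the nonlinear problem and of all the subproblems are written with one integral map. The contraction principle produces the limit before any iterate is examined, and one triangle inequality then shows that each step reduces the distance to it. Boundedness of the iterates becomes a conclusion, and no controllability is needed. The strong duality and saddle point properties used by the method are also proved, for linear-quadratic problems whose optimality conditions have a solution.

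\section{Introduction}
An optimal control problem asks for an input that steers a dynamic system at least cost. When the dynamics are nonlinear and the input is constrained, the optimality conditions form a two-point boundary value problem which usually has to be solved by iteration. Quasilinearization \cite{BK} is a classical way to do so. It linearizes the dynamics and expands the cost to second order, so that each step is a linear-quadratic problem.

Linear-quadratic problems have an explicit duality theory, developed by Rockafellar \cite{Rock}. Burachik, Kaya and Majeed \cite{BKM} showed that under control constraints the Fenchel dual can be cheaper to solve than the primal problem. Wang, Wu and Yu \cite{WWY} combined this with quasilinearization to obtain the \emph{sequential dual method}. For a free terminal state and a short horizon, and under the hypotheses (H1) and (H2) of Section 6, they proved that a bounded sequence of iterates converges to a solution of the optimality conditions \cite[Theorems 7.1 and 7.2]{WWY}.

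Their proof, the only one we know, compares each subproblem with the preceding one. The subproblems are shown to be solvable by weak compactness, and the minimum principle is applied to them. Three Gronwall estimates control the difference of consecutive states, the size of the costate and the difference of consecutive costates. These are combined to obtain a Cauchy sequence. A second argument, based on convergence of fundamental matrices, identifies the limit.

In this paper we reverse the order and construct the limit first. We write down a map $G$, acting on pairs of triples $w=(x,u,\lambda)$, for which
\[
w=G(w,w)\qquad\text{and}\qquad w^{N+1}=G(w^N,w^{N+1})
\]
are the optimality conditions of the nonlinear problem and of the subproblem, respectively. On a short horizon both equations are solved by the contraction principle, and subtracting them gives the error estimate. Two subproblems are never compared. The error decreases from the first step, so neither the iterates nor the costates need a separate bound, and there is no passage to the limit. None of the tools listed in the previous paragraph is used. We obtain the theorem of \cite{WWY} without its boundedness and controllability assumptions.

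Several ingredients have earlier sources. From \cite{WWY} we keep the observation that the curvature condition makes the projected Newton map of the control cost a contraction. McAsey, Mou and Han \cite{MMH} and Smith and Bullo \cite{SB} use contraction estimates for the optimality system on a short interval to analyze a different algorithm, the forward-backward sweep. Treating a step as an implicit equation and measuring its distance from a solution is standard in the theory of Newton-type methods \cite{OR,DR}. The local results for Newton's method in optimal control \cite{AM,FZ} start near a given solution and concern subproblems that contain second derivatives of the dynamics, so they do not cover the present method. Our duality argument is the classical Fenchel--Young computation, as in \cite{Rock,BKM,WWY}, and is included to make the proof self-contained.

Section 2 fixes notation, and Section 3 states the nonlinear problem and its subproblems. Section 4 treats duality, and Section 5 recalls the algorithm. The convergence theorem is proved in Section 6, and Section 7 concludes.

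\section{Preliminaries}
We take the initial time to be $0$. The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $\|\cdot\|$ is the supremum norm on $[0,t_f]$. Let $Z$ be the Banach space of continuous triples $w=(x,u,\lambda):[0,t_f]\to\R^n\times\R\times\R^n$, with
\[
\|w\|=\max\{\|x\|,\|u\|,\|\lambda\|\},\qquad Z_\rho=\{w\in Z:\|w\|\le\rho\}.
\]

The control set is $U(t)=\{v\in\R:\alpha(t)\le v\le\beta(t)\}$, where $\alpha\le\beta$ are continuous. We also allow $\alpha\equiv-\infty$ or $\beta\equiv+\infty$. The projection onto $U(t)$ is
\[
\proj_t(s)=\max\{\alpha(t),\min\{s,\beta(t)\}\}.
\]
It is continuous in $(t,s)$ and $1$-Lipschitz in $s$. For every $\kappa>0$,
\begin{equation}\label{proj}
u=\proj_t(u-\kappa q)\iff u\in U(t)\ \text{ and }\ q(v-u)\ge0\ \text{ for all }v\in U(t).
\end{equation}

We use the contraction principle in its usual form: a map of a nonempty closed subset of a Banach space into itself, with Lipschitz constant less than one, has exactly one fixed point.

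\section{The Nonlinear Problem and Its Quasilinearization}
\subsection{Problem Statement and Optimality Conditions}
The problem to be solved is
\[
\text{(NP)}\quad\left\{
\begin{aligned}
\min_{x,u}\quad&\int_0^{t_f}\big[f(x)+g(u)\big]\,dt\\
\text{subject to}\quad&\dot x=h(x,u),\quad x(0)=x_0,\quad u(t)\in U(t),
\end{aligned}\right.
\]
where $x\in W^{1,2}(0,t_f;\R^n)$ and $u\in L^2(0,t_f;\R)$. The functions $f,g,h$ are twice continuously differentiable, $f$ is convex and $g''>0$. With the Hamiltonian $H(x,u,\lambda)=f(x)+g(u)+\lambda^\top h(x,u)$, the first-order optimality conditions are
\begin{equation}\label{optNP}
\begin{aligned}
&\dot x=h(x,u),\quad x(0)=x_0,\qquad \dot\lambda=-H_x(x,u,\lambda),\quad\lambda(t_f)=0,\\
&u(t)\in U(t),\qquad H_u(x(t),u(t),\lambda(t))\,(v-u(t))\ge0\quad\text{for all }v\in U(t),\ t\in[0,t_f].
\end{aligned}
\end{equation}

\subsection{The Subproblems}
Given a continuous nominal pair $(x^N,u^N)$, quasilinearization produces the problem
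\[
(Q^{N+1})\quad\left\{
\begin{aligned}
\min_{x,u}\quad&\int_0^{t_f}\Big[\nabla f^\top(x-x^N)+\tfrac12(x-x^N)^\top\nabla^2f\,(x-x^N)\\
&\qquad\quad+g'\,(u-u^N)+\tfrac12g''\,(u-u^N)^2\Big]dt\\
\text{subject to}\quad&\dot x=h+h_x(x-x^N)+h_u(u-u^N),\quad x(0)=x_0,\quad u(t)\in U(t).
\end{aligned}\right.
\]
Here $h$ and all derivatives are evaluated at $(x^N,u^N)$, and a constant has been dropped from the cost.

\section{The Linear-Quadratic Problem and Its Dual}
\subsection{Problem Statement}
In this section we allow a terminal constraint, with $E\in\R^{k\times n}$ and $e_f\in\R^k$. Consider
\[
\text{(P)}\quad\left\{
\begin{aligned}
\min_{x,u}\quad&\pi(x,u)=\int_0^{t_f}\Big[\tfrac12x^\top Wx+\omega^\top x+\tfrac12Ru^2+ru\Big]dt\\
\text{subject to}\quad&\dot x=Ax+Bu+c,\quad x(0)=x_0,\quad Ex(t_f)=e_f,\quad u(t)\in U(t).
\end{aligned}\right.
\]
The coefficients are continuous in $t$, the matrix $W$ is symmetric and positive semidefinite, and $R>0$. Up to a constant in the cost, $Q^{N+1}$ is the case $E=0$, $e_f=0$,
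\begin{equation}\label{data}
\begin{gathered}
W=\nabla^2f,\qquad\omega=\nabla f-Wx^N,\qquad R=g'',\qquad r=g'-Ru^N,\\
A=h_x,\qquad B=h_u,\qquad c=h-Ax^N-Bu^N.
\end{gathered}
\end{equation}

Suppressing $t$, define
\begin{equation}\label{psi}
\psi(s)=\max_{v\in U(t)}\big\{(s-r)v-\tfrac12Rv^2\big\}.
\end{equation}
The unique maximizer is $v(s)=\proj_t((s-r)/R)$. It is continuous in $s$, and
\[
(\tilde s-s)v(s)\le\psi(\tilde s)-\psi(s)\le(\tilde s-s)v(\tilde s),
\]
so $\psi'(s)=v(s)$. The dual problem of \cite{WWY} is
\[
\text{(DP)}\quad\left\{
\begin{aligned}
\max_{p,y,\eta}\quad&\delta(p,y,\eta)=-x_0^\top p(0)-e_f^\top\eta-\int_0^{t_f}\Big[\tfrac12y^\top Wy+p^\top c+\psi(B^\top p)\Big]dt\\
\text{subject to}\quad&\dot p=-A^\top p+Wy+\omega,\quad p(t_f)=-E^\top\eta,
\end{aligned}\right.
\]
where $p\in W^{1,2}(0,t_f;\R^n)$, $y\in L^2(0,t_f;\R^n)$ and $\eta\in\R^k$.

\subsection{Optimality Conditions and Strong Duality}
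The optimality conditions for (P) consist of its constraints and
\begin{equation}\label{optP}
\dot\lambda=-Wx-\omega-A^\top\lambda,\qquad\lambda(t_f)=E^\top z,\qquad u=\proj_t\Big(-\frac{B^\top\lambda+r}{R}\Big).
\end{equation}
Those for (DP) consist of its constraints and
\begin{equation}\label{optD}
\dot\mu=A\mu-B\psi'(B^\top p)-c,\qquad\mu(0)=-x_0,\qquad E\mu(t_f)=-e_f,\qquad Wy=-W\mu.
\end{equation}
The next result contains \cite[Theorem 5.2]{WWY}.

\begin{theorem}\label{duality}
Let $(x,u,\lambda,z)$ satisfy the optimality conditions for (P), and put $(p,y,\mu,\eta)=(-\lambda,x,-x,z)$.

(a) The pair $(x,u)$ is the unique solution of (P), the triple $(p,y,\eta)$ solves (DP), and the two optimal values agree.

(b) The quadruple $(p,y,\mu,\eta)$ satisfies the optimality conditions for (DP).

(c) Every solution $(\tilde p,\tilde y,\tilde\eta)$ of (DP) satisfies $\psi'(B^\top\tilde p)=u$.
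\end{theorem}

\begin{proof}
For any feasible point of (P) and any feasible point of (DP),
\[
\frac{d}{dt}(p^\top x)=x^\top Wy+\omega^\top x+uB^\top p+p^\top c.
\]
The left side integrates to $-e_f^\top\eta-x_0^\top p(0)$. Substituting this in $\delta$ gives
\[
\pi(x,u)-\delta(p,y,\eta)=\int_0^{t_f}\tfrac12(x-y)^\top W(x-y)\,dt+\int_0^{t_f}\Big[\psi(B^\top p)-(B^\top p-r)u+\tfrac12Ru^2\Big]dt.
\]
Both integrands are nonnegative, and by \eqref{psi} the second vanishes exactly where $u=\psi'(B^\top p)$.

For the points in the statement, \eqref{optP} says that $(p,y,\eta)$ is feasible and that $u=\psi'(B^\top p)$. Since $y=x$, the gap is zero, and both points are optimal. Consequently any primal solution and any dual solution have zero gap, and so satisfy $u=\psi'(B^\top p)$ almost everywhere. This gives (c) and the uniqueness of $u$, hence of $x$. Finally, with $\mu=-x$ and $y=x$, the equations \eqref{optD} are just the state equation and boundary conditions of (P), together with $Wx=Wx$.
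\end{proof}

\section{The Algorithm for Problem (NP)}
The following is Algorithm 1 of \cite{WWY}.

\medskip
\noindent\textbf{Step 1:} Choose a continuous pair $(x^0,u^0)$ and a tolerance $tol>0$, and set $N=0$.

\noindent\textbf{Step 2:} Form $Q^{N+1}$ from $(x^N,u^N)$.

\noindent\textbf{Step 3:} Solve its dual problem. Set $u^{N+1}=\psi'(B^\top p)$, and let $x^{N+1}$ be the corresponding state of $Q^{N+1}$.

\noindent\textbf{Step 4:} Stop if $\|x^{N+1}-x^N\|+\|u^{N+1}-u^N\|<tol$. Otherwise increase $N$ by one and go to Step 2.

\medskip
If the optimality conditions for $Q^{N+1}$ have a solution, then by Theorem \ref{duality} Step 3 can be carried out and returns the unique solution of $Q^{N+1}$. We write $\lambda^{N+1}$ for its costate, and set $\lambda^0=0$ and $w^N=(x^N,u^N,\lambda^N)$. We study the infinite sequence obtained by ignoring the stopping test.

\section{Convergence Analysis}
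The hypotheses are those labelled (H1) and (H2) in \cite{WWY}, together with the convexity assumptions on the cost.

\medskip
\noindent\textbf{(H1)} The function $f$ is convex and of class $C^2$. The function $g$ is of class $C^3$, with $g''>0$ and
\[
\theta:=\sup_{u\in\R}\frac{|g'(u)g'''(u)|}{g''(u)^2}<1.
\]

\noindent\textbf{(H2)} The function $h$ is of class $C^2$, and $\alpha,\beta$ are as in Section 2.

\subsection{The Optimality Conditions as Fixed Point Equations}
Put
\[
\varphi(u)=u-\frac{g'(u)}{g''(u)},\qquad b(x,u)=\frac{h_u(x,u)}{g''(u)}.
\]
Since $\varphi'=g'g'''/(g'')^2$, the function $\varphi$ is $\theta$-Lipschitz. For $w=(x,u,\lambda)$ and $\bar w=(\bar x,\bar u,\bar\lambda)$ in $Z$, define $G(w,\bar w)=(X,V,\Lambda)\in Z$ by
\begin{align*}
X(t)&=x_0+\int_0^t\big[h+h_x(\bar x-x)+h_u(\bar u-u)\big]\,ds,\\
\Lambda(t)&=\int_t^{t_f}\big[\nabla f+\nabla^2f\,(\bar x-x)+h_x^\top\bar\lambda\big]\,ds,\\
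V(t)&=\proj_t\big(\varphi(u(t))-b^\top\Lambda(t)\big),
\end{align*}
where $h$, $b$ and all derivatives are evaluated along $(x,u)$. This map has two uses.

\medskip
\noindent(i) \emph{The equation $\bar w=G(w^N,\bar w)$ expresses the optimality conditions for $Q^{N+1}$.} Indeed, with the data \eqref{data}, the equations $\bar x=X$ and $\bar\lambda=\Lambda$ are the integrated state and costate equations. The equation $\bar u=V$ is the projection formula in \eqref{optP}, because $-(B^\top\bar\lambda+r)/R=\varphi(u^N)-b^\top\bar\lambda$.

\medskip
\noindent(ii) \emph{The equation $w=G(w,w)$ expresses the optimality conditions \eqref{optNP} for (NP).} Indeed, when $\bar w=w$ the two integrands reduce to $h$ and $H_x$. Moreover $\varphi(u)-b^\top\lambda=u-H_u/g''(u)$, so \eqref{proj} applies.

\begin{lemma}\label{lip}
Assume (H1) and (H2). For each $\rho>0$ there is $K>0$, depending only on $f,g,h,\rho$, such that
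\begin{align}
\|G(w,\bar w_1)-G(w,\bar w_2)\|&\le Kt_f\|\bar w_1-\bar w_2\|&&(w\in Z_\rho,\ \bar w_1,\bar w_2\in Z),\label{second}\\
\|G(w_1,w_1)-G(w_2,w_2)\|&\le(\theta+Kt_f)\|w_1-w_2\|&&(w_1,w_2\in Z_\rho).\label{diag}
\end{align}
\end{lemma}

\begin{proof}
The functions $h,H_x,b$ are of class $C^1$, and $\nabla^2f$ is continuous. Hence on the compact convex set $\max\{|x|,|u|,|\lambda|\}\le\rho$ some $L\ge1$ bounds $|h_x|,|h_u|,|\nabla^2f|,|H_x|,|b|$ and is a Lipschitz constant for $h,H_x,b$ with respect to this maximum norm. Take $K=2L^2$.

In \eqref{second}, the integrands are affine in $\bar w$ and change by at most $2L\|\bar w_1-\bar w_2\|$. So $X$ and $\Lambda$ change by at most $2Lt_f\|\bar w_1-\bar w_2\|$, and $V$ by at most $L$ times this amount.

In \eqref{diag}, the integrands are $h$ and $H_x$. So $X$ and $\Lambda$ change by at most $Lt_f\|w_1-w_2\|$, and $\|\Lambda\|\le Lt_f$. With subscripts indicating the two arguments,
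\[
|V_1-V_2|\le|\varphi(u_1)-\varphi(u_2)|+|b_1-b_2|\,|\Lambda_1|+|b_2|\,|\Lambda_1-\Lambda_2|\le(\theta+2L^2t_f)\|w_1-w_2\|.\qedhere
\]
\end{proof}

\subsection{Convergence of the Algorithm}
\begin{theorem}\label{main}
Assume (H1) and (H2), and let $M>0$ and $\gamma\in(\theta,1)$. There is $T>0$, depending only on $f,g,h,x_0,M,\gamma$, with the following property. Suppose that $t_f<T$, that $\operatorname{dist}(0,U(t))\le M$ for all $t$, and that the continuous initial guess satisfies $\|x^0\|,\|u^0\|\le M$. Then every step of the algorithm is well defined, and there is a solution $w^\infty\in Z$ of \eqref{optNP} such that
\[
\|w^{N+1}-w^\infty\|\le\gamma\,\|w^N-w^\infty\|\qquad\text{for all }N\ge0.
\]
In particular, the states, controls and costates converge uniformly.
\end{theorem}

\begin{proof}
At $w=\bar w=0$ we have $X=x_0+t\,h(0,0)$ and $\Lambda=(t_f-t)\nabla f(0)$. Since $|\proj_t(s)|\le M+|s|$, it follows for $t_f\le1$ that
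\[
\|G(0,0)\|\le a:=M+|x_0|+|h(0,0)|+|\varphi(0)|+(1+|b(0,0)|)\,|\nabla f(0)|.
\]
Set $\rho=a/(1-\gamma)$ and $\varepsilon=(\gamma-\theta)/3$. Let $K$ be the constant of Lemma \ref{lip} for the radius $3\rho$, and let $T=\min\{1,\varepsilon/K\}$. Thus $Kt_f\le\varepsilon$.

\emph{The limit.} By \eqref{diag}, the map $w\mapsto G(w,w)$ is $\gamma$-Lipschitz on $Z_\rho$. It maps $Z_\rho$ into itself, because $a+\gamma\rho=\rho$. Its fixed point $w^\infty\in Z_\rho$ solves \eqref{optNP}, by (ii).

\emph{The iterates.} Write $e_N=\|w^N-w^\infty\|$. Since $\|w^0\|\le M\le\rho$, we have $e_0\le2\rho$. Suppose that $w^N\in Z$ is defined and $e_N\le2\rho$, so that $w^N\in Z_{3\rho}$. By \eqref{second}, $G(w^N,\cdot)$ is a contraction of $Z$. By (i) and Theorem \ref{duality}, its fixed point is the next iterate $w^{N+1}$. Now \eqref{second} and \eqref{diag} give
\begin{align*}
e_{N+1}&\le\|G(w^N,w^{N+1})-G(w^N,w^N)\|+\|G(w^N,w^N)-G(w^\infty,w^\infty)\|\\
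&\le\varepsilon(e_{N+1}+e_N)+(\theta+\varepsilon)e_N.
\end{align*}
Since $\theta+2\varepsilon=\gamma-\varepsilon\le\gamma(1-\varepsilon)$, we obtain $e_{N+1}\le\gamma e_N$. In particular $e_{N+1}\le2\rho$, and the induction continues.
\end{proof}

\noindent Remark 1.

(1) Theorem \ref{main} contains Theorems 7.1 and 7.2 of \cite{WWY}. Hypothesis (H3) there assumes that the whole sequence $(x^N,u^N)$ is uniformly bounded. Any such bound serves as $M$, since $u^1(t)\in U(t)$. Here that hypothesis is not needed: the proof gives $\|w^N\|\le3\rho$, and $T$ is determined before the iteration starts.

(2) We have $\|w^{N+1}-w^N\|\le4\rho\gamma^N$, so the stopping test is met after finitely many steps. If $g$ is a positive definite quadratic, then $\theta=0$, and every rate $\gamma\in(0,1)$ is attained on a short enough horizon.

(3) As in \cite{WWY}, the theorem concerns a free terminal state and asserts the first-order conditions for the limit. The line-search algorithm proposed in \cite[Section 7.2]{WWY} for terminal constraints is a different iteration and is not treated here.

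\section{Conclusion}
We reproved the short-horizon convergence of the sequential dual method for a free terminal state under (H1) and (H2). The argument rests on two Lipschitz bounds for one map. They yield a solution of the optimality conditions, the solvability of every subproblem, the boundedness of the iterates and their linear convergence. With a terminal constraint, the costate is no longer given by an integral over the short horizon alone, so an extension to that case would need an additional estimate for the terminal multiplier.

\end{document}
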